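\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Fre}{\mathcal{F}^{\mathrm{re}}}
\newcommand{\Fpar}{\mathcal{F}^{\mathrm{par}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\unif}{\mathrm{unif}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}

\title{The sample complexity of data re-uploading circuits\\ on continuous data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

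\begin{abstract}
A parametrized quantum circuit that encodes each of $d$ features with $L$ Pauli rotations has $(2L+1)^d$ accessible frequencies, and about this many samples suffice for generalization. We ask how many samples are necessary when the inputs follow a continuous distribution. The answer turns on whether the data is re-uploaded. If the encoding gates act in parallel, on any entangled state, the sample complexity at error $\eps$ on uniform inputs is $d^{\Theta(L^2\log(1/\eps))}$. If the same gates form $L$ successive layers, it is at least $\exp(\Omega(d^{1/4}))$ for $L=2$ and at least $\exp(d^{1-O(1/\sqrt L)})$ for constant $L$. When $L$ is any positive power of $d$, it is $L^{(1-o(1))d}$, for every input distribution of density at most $e^{O(d)}$. Frequency counting is therefore asymptotically optimal for data re-uploading, among all learning algorithms, although it is exponentially loose for parallel circuits with the same spectrum. Our main tool is a polynomial-size circuit that rounds $d$ continuous phases to a grid and almost always returns the same grid point on the same input. Its overhead over ordinary phase estimation is an arbitrarily small power of $d$, whereas parallel circuits need nearly $\sqrt d$ gates per feature.
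\end{abstract}

\section{Introduction}

A machine learning model built from a parametrized quantum circuit (PQC) receives its classical input through data-encoding gates. These gates fix a set $\Omega$ of frequencies, and the model is a trigonometric polynomial with frequencies in $\Omega$, whatever its trainable part may be~\cite{GVT,SSM}. Caro, Gil-Fuster, Meyer, Eisert and Sweke~\cite{Caro21} turned this into a generalization guarantee: $\tilde O(|\Omega|)$ samples suffice for every model with the given encoding. Their result covers data re-uploading~\cite{PS}, in which encoding layers alternate with trainable blocks. For $d$ features and $L$ Pauli rotations per feature, $|\Omega|=(2L+1)^d$. They left open whether their bounds are tight, and whether arguments other than uniform convergence could improve them.

For inputs on a suitable grid, an exponential number of samples is plainly necessary. If every angle is $0$ or $\pi$, the circuit reads $d$ bits without error and can then apply any Boolean function. Continuous data is different. Finitely many gates reveal a real number only up to noise, and noise smooths the function that the circuit computes. Indeed, if uniformly random angles are encoded once into a product state, then polynomially many samples suffice at any fixed accuracy, for every subsequent circuit~\cite{HCP,Chen}. This suggests that the exponential dependence on $d$ could be an artifact of worst-case inputs.

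We show that this is so for all circuits that encode their data in parallel, and that it fails as soon as the data is uploaded a second time. Our results are as follows.
\begin{enumerate}
\item With $L=d^\alpha$ layers of re-uploading, for any fixed $\alpha>0$, every learning algorithm needs $|\Omega|^{1-o(1)}$ samples. This holds for each input distribution of density at most $e^{O(d)}$, even if the learner knows it (Theorem~\ref{t:main}).
\item On uniform inputs, a constant number $L$ of layers forces $\exp(d^{1-O(1/\sqrt L)})$ samples, and two layers force $\exp(\Omega(d^{1/4}))$ (Theorem~\ref{t:constant}).
\item If the same gates act in parallel, with any initial state and any measurement, the sample complexity on uniform inputs is $d^{\Theta(L^2\log(1/\eps))}$ (Theorem~\ref{t:parallel}).
\end{enumerate}
Thus two model classes with identical encoding gates and identical spectra can have polynomial and nearly exponential sample complexity on the same data.

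The reason is that re-uploading lets a circuit convert continuous data into bits that are almost free of measurement noise. This is harder than estimating the data. Among $d$ independently rounded coordinates, some lie very close to a rounding boundary, so the rounded string changes from run to run. We construct a rounding rule whose near-ties can all be settled by measuring a few sums over many coordinates, and a re-uploading circuit can measure such sums collectively to high precision. The resulting digitization theorem (Theorem~\ref{t:digit}) is the main technical contribution.

\subsection{Structure of this work}

Section~\ref{s:motivation} defines sample complexity and states our questions. Section~\ref{s:models} introduces the two model classes, and Section~\ref{s:prior} reviews earlier work. In Section~\ref{s:digit} we construct the digitizing circuits. In Section~\ref{s:sample} we derive the sample complexity bounds and compare the two encoding strategies. Sections~\ref{s:discussion} and~\ref{s:conclusion} discuss and summarize the results. Appendix~\ref{s:aux} states the known results that we use.

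\section{Motivation: Generalization bounds and sample complexity for a fixed distribution}\label{s:motivation}

Inputs lie in the torus $\T^d=[0,2\pi)^d$ and are drawn from a distribution $P$. Inner products and $2$-norms of functions refer to $P$. Densities are taken relative to the uniform probability measure, which we denote by $\unif$.

\begin{definition}[Sample complexity]
Let $\mathcal F$ be a class of functions $\T^d\to[-1,1]$. An example for $f\in\mathcal F$ is a pair $(x,y)$ with $x\sim P$, $y\in\{\pm1\}$ and $\E[y\mid x]=f(x)$. We write $m_P(\mathcal F,\eps)$ for the least $m$ such that some algorithm, given $m$ independent examples for any $f\in\mathcal F$, returns a function $\tilde f$ with $\E\|\tilde f-f\|_2\le\eps$.
\end{definition}

The algorithm knows $P$ and $\mathcal F$, has unlimited time, and need not return an element of $\mathcal F$. A lower bound on $m_P$ therefore applies to every training method, with any regularization, and to every way of analyzing it.

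In the other direction, a uniform generalization bound gives an upper bound on $m_P$. For the square loss, the excess risk of $\tilde f$ is $\|\tilde f-f\|_2^2$. Applying the bound of Ref.~\cite{Caro21} to empirical risk minimization gives
\begin{equation}\label{e:caro}
m_P(\mathcal F,\eps)\le\tilde O(|\Omega|/\eps^4)
\end{equation}
for every $P$, whenever $\mathcal F$ consists of trigonometric polynomials with integer frequencies in $\Omega$. We address two questions.
\begin{enumerate}[label=(\alph*),font=\itshape]
\item \emph{Can any learning algorithm substantially improve on Eq.~\eqref{e:caro} when the inputs have a continuous distribution?}
\item \emph{Do the encoding gates determine the sample complexity, or does it matter whether they act simultaneously or in succession?}
\end{enumerate}

\section{Parallel and re-uploading model classes}\label{s:models}

We write $X,Y,Z$ for the Pauli matrices. An \emph{encoding layer} is the unitary
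\[
S(x)=\bigotimes_{j=1}^d e^{-ix_jZ/2}.
\]
It acts as the identity on any further qubits. As in Ref.~\cite{Caro21}, we isolate the role of the encoding by leaving the trainable part unrestricted.

\begin{definition}[Model classes]
The \emph{re-uploading class} $\Fre_{d,L}$ consists of the functions $f(x)=\langle\psi(x)|M|\psi(x)\rangle$ with
\[
|\psi(x)\rangle=W_LS(x)W_{L-1}\cdots W_1S(x)W_0|0\rangle .
\]
Here the $W_i$ are data-independent unitaries on finitely many qubits, and $M$ is an observable with $\|M\|\le1$. The \emph{parallel class} $\Fpar_{d,L}$ is defined in the same way with $|\psi(x)\rangle=W_1S(x)^{\otimes L}W_0|0\rangle$.
\end{definition}

Both classes use $L$ rotations per feature and have the spectrum $\Omega=\{-L,\dots,L\}^d$. Swapping registers shows that $\Fpar_{d,L}\subseteq\Fre_{d,L}\subseteq\Fre_{d,L+1}$.

We describe re-uploading circuits using intermediate measurements, classical control and fresh qubits. By the principle of deferred measurement, these can be absorbed into the $W_i$. If a circuit with $L$ layers has a classical outcome $c$, then $x\mapsto\E[\sigma(c)\mid x]$ belongs to $\Fre_{d,L}$ for every function $\sigma$ with values in $[-1,1]$.

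\section{Prior and related work}\label{s:prior}

\subsection{Generalization and learnability of PQC-based models}

Besides the spectrum~\cite{Caro21,SenM}, generalization bounds have been expressed through the number of trainable gates~\cite{Caro22} and through information carried by the encoded state~\cite{Banchi}. Experiments with random labels have called uniform bounds into question~\cite{GEB}, and PAC-Bayesian alternatives are now available~\cite{RG}. Tightness of the spectral Rademacher bound has been reported for single-qubit models on equispaced inputs~\cite{Senge}. A lower bound for chosen inputs does not, however, constrain learning under a given continuous distribution.

The closest results for fixed distributions are upper bounds. Huang, Chen and Preskill~\cite{HCP} showed how to predict the output of an arbitrary quantum process on suitably random input states. Chen et al.~\cite{Chen} treated general product distributions over product states, and showed that some correlated distributions are hard. For one Pauli rotation per feature, applied to a product state with uniform angles, their result gives $d^{O(\log(1/\eps))}$ samples. These works truncate to low degree. That is not possible for $\Fpar_{d,1}$, which contains $\cos(x_1+\dots+x_d)$, and we prove sparsity instead.

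Parallel and sequential repetitions give the same spectrum~\cite{SSM}. Jerbi et al.~\cite{Jerbi} map re-uploading models to linear quantum models, by changing the encoding or rescaling the observable, and they separate the two in terms of qubit number. Our comparison fixes the gates and the norm of the observable, and allows any number of qubits. Classical surrogates were introduced in Ref.~\cite{SEM}. Cryptographic obstructions to classical learning and to surrogates are known for discrete inputs~\cite{LAT,Shadows}.

\subsection{Consistent rounding and collective estimation}

Ta-Shma~\cite{TaShma} made phase estimation consistent across runs by shifting the grid at random. Applied to $d$ phases separately, this costs a factor of order $d$ in precision. The spherical cubes of Kindler, O'Donnell, Rao and Wigderson~\cite{KORW} reduce the factor to order $\sqrt d$. Hopkins et al.~\cite{HIKLY} show that the corresponding isoperimetric problem governs classical replicable mean estimation. We get below $\sqrt d$ because our circuit does not round a list of independent estimates.

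The construction uses several known ideas. Random perturbations that single out a minimizer go back to the isolation lemma~\cite{MVV}, and ours are those of the Gumbel-max method~\cite{MTM}. We estimate sums by combining quantum signal processing~\cite{LC,Haah} with simultaneous phase estimation, as in quantum gradient algorithms~\cite{Jordan,GAW}. The two-layer circuit uses a spin-squeezed state~\cite{KU}. The new ingredient is a hierarchy of perturbations under which every group of features has only a short list of relevant roundings.

\section{Digitizing continuous data with few encoding layers}\label{s:digit}

A \emph{seeded circuit} is a circuit whose data-independent gates depend on a random string, the seed. Distances between angles are measured on the circle. The aim of this section is the following theorem.

\begin{theorem}[Digitization]\label{t:digit}
For every $\gamma>0$ there is $c>0$ such that the following holds for all sufficiently large $d$ and all integers $G\ge8$. There are a seeded re-uploading circuit with at most $Gd^\gamma$ layers and $\poly(d,G)$ gates, and for each seed a map $Q:\T^d\to\{0,2\pi/G,\dots,2\pi(G-1)/G\}^d$, such that for every $x\in\T^d$:
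\begin{enumerate}[label=(\roman*)]
\item $|Q(x)_j-x_j|\le2\pi/G$ for all $j$;
\item the circuit outputs $Q(x)$ with probability at least $1-d^{-c}$, over the seed and the measurements.
\end{enumerate}
\end{theorem}

We first show how to measure sums. We then prove a more general statement, Proposition~\ref{p:label}, which also applies when the number of layers is constant. The last subsection treats two layers.

\subsection{Estimating sums via quantum signal processing}

The cost in the next lemma depends on how heavily each feature is used. It depends only logarithmically on the number of terms in a sum.

\begin{lemma}[Estimating sums]\label{l:sums}
There is an absolute constant $C$ with the following property. Let $d\ge24$ and $\eta>0$, and let
\[
F_i(x)=\sum_{j=1}^d\re(a_{ij}e^{ix_j}),\qquad i=1,\dots,N,
\]
have known coefficients with $\sum_i|a_{ij}|\le\lambda$ for every $j$. Suppose that $\tau$ and the integer $k\ge1$ satisfy
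\[
\tau\ge C\lambda\ln(Nd)/\eta,\qquad \tau^{k+1}/(k+1)!\le d^{-4}.
\]
Then a circuit with $2k$ layers and $\poly(d,N,k)$ gates estimates all $F_i(x)$ within $\eta$, with probability at least $1-1/d$ for every $x$.
\end{lemma}

\begin{proof}
Let $D$ be the least power of two with $D\eta>2(d\lambda+\eta)$. For each $i$, prepare $O(\ln(Nd))$ registers in the uniform superposition of $|0\rangle,\dots,|D-1\rangle$. Suppose that we can multiply the state $|l\rangle$ of each such register by $\exp(2\pi i\,lF_i(x)/(D\eta))$. Since $|F_i|\le d\lambda$, phase estimation (Lemma~\ref{l:pe}) then gives $F_i(x)$ within $\eta$ with probability at least $8/\pi^2$, independently for each register. All $N$ medians are accurate with probability at least $1-1/(2d)$.

On a joint basis state of the registers, the required phase is
\[
\prod_{j=1}^d\exp\big(i|b_j|\cos(x_j+\arg b_j)\big),
\]
where $b_j$ is the sum over the registers of $2\pi l\,a_{ij}/(D\eta)$. For a suitable $C$ we have $|b_j|\le\tau$. Truncate the exponential series of $\exp(i|b_j|\cos z)$ at order $k$ and divide by $1+d^{-4}$. The result is an even trigonometric polynomial in $z$ of degree at most $k$. It has modulus at most one and error at most $2d^{-4}$.

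Apply Lemma~\ref{l:qsp} with accuracy $d^{-4}$, and implement the shift by $\arg b_j$ with known $Z$ rotations. This gives a circuit on qubit $j$ with $2k$ encoding gates whose amplitude from $|0\rangle$ to $|0\rangle$ is within $3d^{-4}$ of the $j$th factor. We run these $d$ circuits simultaneously. Their data-independent gates are computed reversibly from the registers, and the computation is undone afterwards.

For each basis state of the registers, the overlap with the ideal result is within $3d^{-3}$ of one. The error in norm is thus at most $\sqrt6\,d^{-3/2}\le1/(2d)$. The registers act only as controls, so the same bound holds for their superposition. It adds at most $1/(2d)$ to the failure probability.
\end{proof}

\subsection{Consistent rounding via hierarchical perturbations}

We need two properties of the minimum of a randomly perturbed function. Neither depends on the size of its domain.

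\begin{lemma}[Near-minimizers]\label{l:race}
Let $A$ be a real function on a finite set, and let $\mu(c)\propto e^{-A(c)}$ be a probability distribution. Let the $\xi(c)$ be independent exponential variables of mean one. For $z\ge0$, let $N(z)$ be the set of $c$ at which $A(c)+\ln\xi(c)$ exceeds its minimum by at most $z$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\Pr[c\in N(z)]\le e^z\mu(c)$. Hence $\E|N(z)|\le e^z$ and $\Pr[|N(z)|\ge2]\le e^z-1$.
\item $\Pr[|N(z)|>K]\le(1-e^{-z})^K$ for every positive integer $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variables $T(c)=\xi(c)/\mu(c)$ are independent exponentials with rates $\mu(c)$. We have $c\in N(z)$ exactly when $e^{-z}T(c)\le\min_{c'\ne c}T(c')$. This has probability
\[
\frac{e^z\mu(c)}{e^z\mu(c)+1-\mu(c)}\le e^z\mu(c).
\]
The rest of (i) follows by summing and using $|N(z)|\ge1$.

For (ii), note that $T_{\min}$ is exponential of mean one. Given $T_{\min}$ and the minimizer, the other differences $T(c)-T_{\min}$ are independent exponentials with rates $\mu(c)$. So $|N(z)|-1$ is stochastically dominated by a Poisson variable of mean $(e^z-1)T_{\min}$. Averaged over $T_{\min}$, this variable is geometric, and it is at least $K$ with probability $(1-e^{-z})^K$.
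\end{proof}

\begin{definition}[Labeling problem]\label{d:label}
A \emph{labeling problem} consists of disjoint nonempty blocks $I_1,\dots,I_n\subseteq\{1,\dots,d\}$, finite label sets $\C_1,\dots,\C_n$, and costs
\[
E_a(c)=\sum_{j\in I_a}\re\big(\alpha_j(c)e^{ix_j}\big),\qquad c\in\C_a .
\]
The \emph{excess} of $c$ is $E_a(c)-\min E_a$. A label is \emph{admissible} for $x$ if its excess is at most one, and a tuple of labels is admissible if all its entries are. We require two conditions, with parameters $L_0$ and $\kappa$.
\begin{enumerate}[label=(A\arabic*)]
\item For all $x$ and $a$ and every integer $z\ge2$, at most $2^z$ labels in $\C_a$ have excess at most $z$.
\item A circuit with $L_0$ layers outputs nonempty lists $\Lambda_a\subseteq\C_a$ of at most five labels, with $|\alpha_j(c)-\alpha_j(c')|\le\kappa$ for all $c,c'\in\Lambda_a$ and $j\in I_a$. For every $x$, the lists contain all admissible labels with probability at least $1-1/d$.
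\end{enumerate}
\end{definition}

An input may have exponentially many admissible tuples. The task is to select the same one in almost every run.

\begin{proposition}[Consistent labeling]\label{p:label}
Fix an integer $r\ge2$, and let $d$ be sufficiently large in terms of $r$. Given a labeling problem, put $\tau=\kappa d^{8/r}$, and let $k\ge1$ satisfy $\tau^{k+1}/(k+1)!\le d^{-4}$. There are a seeded circuit with at most $L_0+2kr$ layers, and for each seed a map $Q:\T^d\to\prod_a\C_a$, such that for every $x$ the tuple $Q(x)$ is admissible and
\[
\Pr[\text{the circuit outputs }Q(x)]\ge1-d^{-1/r}.
\]
Apart from the circuit in \textup{(A2)} and the evaluation of the $\alpha_j$, it uses $\poly(d,k)$ gates.
\end{proposition}

\begin{proof}
Implied constants may depend on $r$. Set
\[
q=3r+3,\qquad R=q^r,\qquad h=\lceil\log_Rd\rceil,\qquad t=\frac{\ln d}{r},\qquad K=\lceil d^{3/r}\rceil .
\]
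Fix an input $x$.

\emph{Step 1: The target.} Place the blocks at level $0$ of a tree. Group the nodes of each level into sets of at most $R$ siblings, so that there is a single root at level $h$. For large $d$ the tree has at most $d^2$ nodes. For a node $v$, let $\C_v$ be the product of the label sets of the blocks below it. For every internal node $v$ and every $c\in\C_v$, draw an independent exponential variable $\xi_v(c)$ of mean one. For now, this table is the seed. If $v$ has level $\ell\ge1$, define
\begin{equation}\label{e:cost}
E_v(c)=\sum_{u\text{ child of }v}E_u(c_u)+\frac{q^{-\ell}}{t}\ln\xi_v(c),
\end{equation}
where $c_u$ is the restriction of $c$ to $u$. For a node of any level $\ell\ge0$, put
\[
N_v(z)=\{c\in\C_v:E_v(c)\le\min E_v+zq^{-\ell}\}.
\]
For a block $a$, the set $N_a(1)$ consists of the admissible labels. Let $c^*$ be the minimizer of $E_{\mathrm{root}}$. It is almost surely unique and depends only on $x$ and the table.

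\emph{Step 2: Three likely events.} We claim that the following hold with probability $1-o(d^{-1/r})$.
\begin{enumerate}[label=(E\arabic*)]
\item If $u$ is a child of $v$ and $c\in N_v(1)$, then $c_u\in N_u(1)$.
\item $|N_v(2)|\le K$ for every internal node $v$.
\item $N_{\mathrm{root}}(d^{-2/r})=\{c^*\}$.
\end{enumerate}
Let $v$ have level $\ell\ge1$, and condition on the variables at its proper descendants. Lemma~\ref{l:race} applies with $A(c)=tq^\ell\sum_uE_u(c_u)$, and its set $N(tz)$ is $N_v(z)$. In particular,
\begin{equation}\label{e:growth}
\E|N_v(z)|\le e^{tz}.
\end{equation}
By (A1), this also holds at level $0$ for integers $z\ge2$, once $t\ge\ln2$.

The distribution $\mu\propto e^{-A}$ is a product over the children of $v$. Its marginals satisfy
\[
\mu_u(c_u)\le\exp\big(-tq^\ell(E_u(c_u)-\min E_u)\big),
\]
which is at most $e^{-tqz}$ if $c_u\notin N_u(z)$. By Lemma~\ref{l:race}(i), the conditional probability that (E1) fails for the pair $(u,v)$ is at most $e^t\mu_u(\C_u\setminus N_u(1))$. Split this set into the shells $N_u(z+1)\setminus N_u(z)$ for $z=1,2,\dots$, take expectations, and use Eq.~\eqref{e:growth} for $u$. The failure probability is at most
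\[
e^t\sum_{z\ge1}e^{t(z+1)}e^{-tqz}\le2e^{-t(q-3)}=2d^{-3}.
\]
Hence (E1) fails with probability at most $2/d$. By Lemma~\ref{l:race}(ii), (E2) fails with probability at most $d^2(1-d^{-2/r})^K\le d^2\exp(-d^{1/r})$. By Lemma~\ref{l:race}(i), (E3) fails with probability at most $\exp(td^{-2/r})-1=O(d^{-2/r}\log d)$. This proves the claim. Applying (E1) repeatedly from the root shows that $c^*$ is admissible.

\emph{Step 3: The circuit.} Put
\[
\ell_0=\lceil h/r\rceil,\qquad \zeta=\tfrac14q^{-h}d^{-2/r},\qquad \eta=\frac{\zeta}{2R^{\ell_0}} .
\]
The circuit moves up the tree. At each node $v$ it stores a list $\Lambda_v\subseteq\C_v$ and estimates $\tilde E_v(c)$ for $c\in\Lambda_v$. Errors in these estimates are always measured up to an additive constant that is independent of $c$. The lists at level $0$ come from (A2). At level $\ell=0,\dots,h$, the circuit does the following.
\begin{itemize}
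\item If $\ell\ge1$, it computes $\tilde E_v$ on $\prod_u\Lambda_u$ from Eq.~\eqref{e:cost}, using the children's estimates. It lets $\Lambda_v$ consist of the tuples within $\frac32q^{-\ell}$ of the smallest estimate. It aborts if $|\Lambda_v|>K$.
\item If $\ell<h$ and $\ell_0$ divides $\ell$, it then refreshes the estimates. For each node $v$ of this level it picks some $c^0\in\Lambda_v$. One application of Lemma~\ref{l:sums} estimates $E_v(c)-E_v(c^0)$ within $\eta$, simultaneously for all these $v$ and all $c\in\Lambda_v$.
\end{itemize}
At the root it outputs a tuple with the smallest estimate.

We check the hypotheses of Lemma~\ref{l:sums}. Each difference $E_v(c)-E_v(c^0)$ is a known constant plus a sum of the required form. All entries of $c$ and $c^0$ lie in the lists of level $0$, so its coefficients are at most $\kappa$ in modulus. Nodes of one level involve disjoint features, so we may take $\lambda=K\kappa$ and $N\le dK$. Both $q^h$ and $R^{\ell_0}$ are $O(d^{1/r})$, and thus $1/\eta=O(d^{4/r})$. It follows that
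\[
C\lambda\ln(Nd)/\eta=O(\kappa d^{7/r}\log d)\le\tau
\]
for large $d$. There are at most $r$ refreshes, which use at most $2kr$ layers. They all succeed, as does (A2), with probability $1-O(1/d)$.

Assume these successes and (E1)--(E3). An error grows by a factor of at most $R$ per level, for at most $\ell_0$ levels. So all errors are at most $\zeta/2$. We use only the weaker bound $\zeta$, which is at most $q^{-\ell}/4$. We show by induction that every internal node satisfies
\begin{equation}\label{e:sandwich}
N_v(1)\subseteq\Lambda_v\subseteq N_v(2).
\end{equation}
The first inclusion holds for the children of $v$, by induction or by (A2). By (E1), $\prod_u\Lambda_u$ therefore contains $N_v(1)$, and in particular the true minimizer. On this product set, estimated and true distances from the minimum differ by at most $2\zeta\le q^{-\ell}/2$. This gives Eq.~\eqref{e:sandwich}. By (E2), the circuit does not abort. Its output is within $2\zeta<q^{-h}d^{-2/r}$ of the minimum at the root, so it is $c^*$ by (E3).

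\emph{Step 4: A short seed and the map $Q$.} A run examines at most $d^2K^R=\poly(d)$ tuples, and so reads at most $T=\poly(d)$ table entries. Replace each $\ln\xi_v(c)$ by a discretization generated from $O(\log d)$ random bits, accurate within $d^{-C'}$ except with probability $d^{-C'}$. An entry is independent of the past when it is first read. For a large constant $C'$, all entries read are therefore accurate with probability $1-O(1/d)$, and their total effect on any estimate is below the unused margin $\zeta/2$.

Consequently, two independent runs with the same table return the same admissible tuple with probability at least $1-d^{-1/r}$. The two runs make at most $2T$ classical queries to the table. Their joint distribution is thus unchanged if the table is only $2T$-wise independent. Such a table is given by a random polynomial of degree less than $2T$ over a sufficiently large field of characteristic two. We take this polynomial as the seed, which gives the stated gate count.

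For a fixed seed, let $p_c(x)$ be the probability of output $c$. Let $Q(x)$ be the admissible tuple that maximizes it, with ties broken lexicographically. Then
\[
p_{Q(x)}(x)\ge\sum_{c\text{ admissible}}p_c(x)^2 .
\]
The average of the right side over the seed is at least $1-d^{-1/r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:digit}]
Let each feature be a block, with the $G$ grid points as labels and with $E_j(c)=-G^2\cos(x_j-c)$. Write $\delta=2\pi/G$. The nearest grid point is within $\delta/2$ of $x_j$. We have $2\vartheta^2/\pi^2\le1-\cos\vartheta\le\vartheta^2/2$ on $[0,\pi]$, so a label at distance $\vartheta$ has excess at least $8(\vartheta/\delta)^2-5$. Hence admissible labels lie within $\delta$ of $x_j$. Moreover, at most $2\sqrt{(z+5)/8}+1$ labels have excess at most $z$, which gives (A1).

Ordinary phase estimation, repeated $O(\log d)$ times, determines all $x_j$ within $\delta$ with probability $1-1/d$, using $L_0=O(G\log d)$ layers. No controlled encoding gate is needed, because setting the data qubit to $|1\rangle$ instead of $|0\rangle$ produces the relative phase $e^{ix_j}$. Let $\Lambda_j$ consist of the grid points within $2\delta$ of the estimate. Then (A2) holds with $\kappa=4\delta G^2=8\pi G$.

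Choose $r\ge2$ with $8/r<\gamma$, and let $k=\lceil e^2\tau\rceil$. Then $\tau^{k+1}/(k+1)!\le e^{-k}\le d^{-4}$ for large $d$. Proposition~\ref{p:label} gives the theorem with $c=1/r$, since the number of layers is $O(Gd^{8/r})\le Gd^\gamma$.
\end{proof}

\subsection{Estimating a sum with two layers}

For uniform inputs, $s=\sum_{j=1}^B\cos x_j$ has variance $B/2$. Measuring the features separately gives a mean-square error of the same order. A second upload makes the error negligible in comparison.

\begin{lemma}[Two-layer estimator]\label{l:two}
A circuit with two layers and $\poly(B)$ gates outputs $\tilde s$ with $\E(\tilde s-s)^2=O(B^{2/3})$ for uniform $x\in\T^B$.
\end{lemma}

\begin{proof}
We may assume that $B$ is large. Put $w=B^{1/6}$ and $\beta=1/w$. Since $Xe^{-ixZ/2}X=e^{ixZ/2}$, two encoding gates implement
\[
V(x)=e^{-ixZ/2}e^{i\beta X/2}e^{ixZ/2}=\cos\tfrac\beta2+i\sin\tfrac\beta2\,(X\cos x+Y\sin x).
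\]
Multiplying out gives
\begin{equation}\label{e:heis}
V(x)^\dagger YV(x)=Y\cos^2\tfrac\beta2+Z\sin\beta\cos x+(X\sin2x-Y\cos2x)\sin^2\tfrac\beta2 .
\end{equation}

For $y\in\{\pm1\}^B$, let $|y\rangle=\bigotimes_j(|0\rangle+iy_j|1\rangle)/\sqrt2$ and $\Sigma(y)=\sum_jy_j$. Then $Y_j|y\rangle=y_j|y\rangle$, and $Z_j$ flips $y_j$. Prepare the normalized state
\[
|\chi\rangle\propto\sum_y\max\{0,w-|\Sigma(y)|\}\,|y\rangle .
\]
It is permutation symmetric, so $O(B^2)$ gates suffice~\cite{BE}. With $Y_{\mathrm{tot}}=\sum_jY_j$, we have $\|Y_{\mathrm{tot}}\chi\|\le w$. A flip changes an unnormalized amplitude by at most $2$. Taking probabilities over uniform $y$, we obtain
\[
\|(Z_j-1)\chi\|^2\le\frac{4\Pr[|\Sigma|\le w+2]}{(w/2)^2\Pr[|\Sigma|\le w/2]}=O(w^{-2}),
\]
because binomial probabilities within $\sqrt B$ of the center agree up to a constant factor.

Apply $\mathbf V=\bigotimes_jV(x_j)$, measure $Y_{\mathrm{tot}}$, and let $\tilde s$ be the result divided by $\sin\beta$. By Eq.~\eqref{e:heis}, the vector $(\mathbf V^\dagger Y_{\mathrm{tot}}\mathbf V-s\sin\beta)\chi$ equals
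\[
\cos^2\tfrac\beta2\,Y_{\mathrm{tot}}\chi+\sin\beta\sum_j\cos x_j\,(Z_j-1)\chi+\sin^2\tfrac\beta2\sum_j(X_j\sin2x_j-Y_j\cos2x_j)\chi .
\]
The functions $1$, $\cos x_j$, $\sin2x_j$ and $\cos2x_j$ are orthogonal. Averaging the squared norm over $x$ therefore gives
\[
\sin^2\beta\;\E(\tilde s-s)^2\le w^2+O(\beta^2B/w^2)+\beta^4B=O(B^{1/3}).
\]
Dividing by $\sin^2\beta=\Theta(B^{-1/3})$ completes the proof.
\end{proof}

\section{Encoding-dependent sample complexities for parametrized quantum circuits}\label{s:sample}

All our lower bounds use the following lemma. It is a version of the standard counting argument for learning under a fixed distribution~\cite{BI}.

\begin{lemma}[Lower bound from random signs]\label{l:lower}
Let $(e_i)$ be finitely many orthogonal real functions with $\sum_i\|e_i\|_2^2\le1$ and $\|e_i\|_2^2\le1/J$ for all $i$. Put $g_\sigma=\sum_i\sigma_ie_i$ for independent uniform signs $\sigma_i$. If there are $f_\sigma\in\mathcal F$ with $\E_\sigma\langle f_\sigma,g_\sigma\rangle\ge\eps+\theta$, where $\theta>0$, then $m_P(\mathcal F,\eps)\ge\theta^2J/2$.
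\end{lemma}

\begin{proof}
Run a learner with $m$ examples and error $\eps$ on $f_\sigma$, and clip its output $\tilde f$ to $[-1,1]$. Since $\|g_\sigma\|_2\le1$, we have $\E\langle\tilde f,g_\sigma\rangle\ge\theta$. Fix the sampled inputs and the learner's randomness, which are independent of $\sigma$. Then $\tilde f$ is one of at most $2^m$ functions. Each satisfies $\sum_i\langle\tilde f,e_i\rangle^2\le1/J$ by Bessel's inequality. Lemma~\ref{l:massart} gives $\theta\le\sqrt{2m\ln2/J}$.
\end{proof}

We use two families $(e_i)$.

\textbf{Cells.} Suppose that a seeded circuit outputs $Q(x)$ with probability at least $1-\delta$ for every $x$. Fix a seed for which this holds on average over $x\sim P$. Let $e_c$ be the indicator of the cell $Q^{-1}(c)$, and let $f_\sigma(x)$ be the expectation of $\sigma_c$ over the output $c$. Then
\begin{equation}\label{e:cells}
\langle f_\sigma,g_\sigma\rangle\ge1-2\delta,\qquad 1/J=\max_cP(Q^{-1}(c)).
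\end{equation}

\textbf{Characters.} Let $U_1,\dots,U_n$ be functions of $x$ that are independent uniform angles. For a family of $J$ nonempty sets $A\subseteq\{1,\dots,n\}$, put $e_A=\sqrt{2/J}\cos(\sum_{a\in A}U_a)$. Averaging over $\sigma$ and $x$, we have $\E g_\sigma^2=1$. Since $\sum_Ae_A^2\le2$ pointwise, we also have $\E g_\sigma^4\le3\,\E(\sum_Ae_A^2)^2\le6$. H\"older's inequality gives
\begin{equation}\label{e:char}
\E|g_\sigma|\ge1/\sqrt6>2/5 .
\end{equation}

We can now answer question (a).

\begin{theorem}[Frequency counting is optimal for re-uploading]\label{t:main}
Fix $\gamma>0$ and $\eps\in(0,1)$, and let $d$ be sufficiently large. For every $L\ge d^\gamma$ and every distribution $P$ with density at most $\Gamma^d$,
\[
\left(\frac{L}{\Gamma d^\gamma}\right)^d\le m_P(\Fre_{d,L},\eps)\le\tilde O\big((2L+1)^d\big).
\]
In particular, if $\Gamma=d^{o(1)}$ and $L\ge d^\alpha$ for a fixed $\alpha>0$, then $m_P(\Fre_{d,L},\eps)=|\Omega|^{1-o(1)}$.
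\end{theorem}

\begin{proof}
The upper bound is Eq.~\eqref{e:caro}. For the lower bound, apply Theorem~\ref{t:digit} with exponent $\gamma/2$ and $G=\lfloor L/d^{\gamma/2}\rfloor$. Each cell lies in a cube of side $4\pi/G$, so it has probability at most $(2\Gamma/G)^d$. Use Eq.~\eqref{e:cells} and Lemma~\ref{l:lower} with $\theta=(1-\eps)/2$. This gives
\[
m_P(\Fre_{d,L},\eps)\ge\frac{\theta^2}{2}\left(\frac{L}{4\Gamma d^{\gamma/2}}\right)^d,
\]
which exceeds the claimed bound for large $d$. The last statement follows because $\gamma$ is arbitrary.
\end{proof}

The theorem allows correlated features. For example, it applies to any data distribution after independent noise of bounded density has been added to each feature.

\begin{remark}
The proof of Lemma~\ref{l:lower} also works if the learner chooses its inputs adaptively. Labels with $b$ bits reduce the bound by at most a factor $b$. The conclusion $|\Omega|^{1-o(1)}$ extends to any fixed non-scalar generator with integer eigenvalues. Indeed, two of its eigenvectors give a Pauli rotation by $gx_j$ for a nonzero integer $g$, the map $x\mapsto gx$ preserves the density bound, and $|\Omega|=O(L)^d$.
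\end{remark}

With a constant number of layers, the circuit learns little about any single feature. It can still assign consistent labels to small blocks of features.

\begin{theorem}[A constant number of layers]\label{t:constant}
As $d\to\infty$:
\begin{enumerate}[label=(\alph*)]
\item For every fixed integer $r>18$ and $\eps\in(0,1)$, we have $m_\unif(\Fre_{d,8r^2},\eps)\ge\exp(\Omega(d^{1-18/r}))$.
\item $m_\unif(\Fre_{d,2},1/4)\ge\exp(\Omega(d^{1/4}))$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we use $n$ disjoint blocks $I_a$ of size $B$, and write $s_a=\sum_{j\in I_a}\cos x_j$.

(a) Take $B=\lceil4d^{18/r}\rceil$ and $n=\lfloor d/B\rfloor$. Use the labels $c\in\{\pm1\}$, with costs $E_a(c)=-cs_a/\sqrt B$. Condition (A1) is trivial. Condition (A2) holds with the full lists, $L_0=0$ and $\kappa=2/\sqrt B$. Thus $\tau\le d^{-1/r}$, and Proposition~\ref{p:label} applies with $k=4r$. It uses at most $8r^2$ layers.

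A label $c$ is admissible exactly when $cs_a\ge-\sqrt B/2$. We have $\E s_a^2=B/2$ and $\E s_a^4\le3B^2/4$, so the Paley--Zygmund inequality gives $\Pr[s_a^2>B/4]\ge1/12$. By symmetry, a fixed label is admissible with probability at most $23/24$. The blocks are independent, so each cell of $Q$ has probability at most $(23/24)^n$. The claim follows from Eq.~\eqref{e:cells} and Lemma~\ref{l:lower}.

(b) Take $B=\lfloor d^{3/4}\rfloor$ and $n=\lfloor c_0d^{1/4}\rfloor$ for a small constant $c_0>0$. Apply Lemma~\ref{l:two} to all blocks simultaneously. Let $\Phi$ be the distribution function of $s_a$. It is continuous, so the $U_a=2\pi\Phi(s_a)$ are independent uniform angles. The Berry--Esseen theorem gives
\begin{equation}\label{e:be}
|\Phi(z)-\Phi(z')|=O\big((|z-z'|+1)/\sqrt B\big).
\end{equation}
Let $\tilde U_a$ be $2\pi\Phi(\tilde s_a)$, shifted by a constant so that $\E(\tilde U_a-U_a)=0$. These errors are independent and have variance $O(B^{-1/3})$.

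Use the characters of all $J=2^n-1$ nonempty sets, and regard $g_\sigma$ as a function of the angles. Then
\[
\E\big(g_\sigma(\tilde U)-g_\sigma(U)\big)^2\le\frac2J\sum_A\E\Big(\sum_{a\in A}(\tilde U_a-U_a)\Big)^2=O(nB^{-1/3})=O(c_0).
\]
Let $f_\sigma(x)=\E[\sgn g_\sigma(\tilde U)\mid x]$, which belongs to $\Fre_{d,2}$. The inequality $z\sgn z'\ge|z|-2|z-z'|$ and Eq.~\eqref{e:char} give $\E_\sigma\langle f_\sigma,g_\sigma\rangle\ge2/5-O(\sqrt{c_0})$. For small $c_0$ this is at least $3/10$, and Lemma~\ref{l:lower} applies.
\end{proof}

We turn to parallel circuits and question (b). Caro et al.\ suggested that special architectures might have sparse Fourier coefficients, or coefficients bounded in a norm stronger than the $2$-norm. All parallel circuits turn out to have both properties.

\begin{lemma}[Sparsity of parallel models]\label{l:sparse}
Let $p=(L+2)^2\ln(2Ld)$. The Fourier coefficients of every $f\in\Fpar_{d,L}$ satisfy $\|\hat f\|_{2p/(p+1)}\le e^{1/(2p)}$. Under the uniform distribution, $f$ is within $\eps$ in $2$-norm of the sum of at most $e\,\eps^{-2p}$ of its Fourier terms.
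\end{lemma}

\begin{proof}
Up to a global phase, the state after the encoding is $\sum_k\phi_ke^{ik\cdot x}|k\rangle$. Here $k\in\{0,\dots,L\}^d$, the vectors $|k\rangle$ are orthonormal and independent of $x$, and $\phi$ is a nonnegative unit vector, extended by zero. Absorb $W_1$ into $M$. Then $\hat f(\omega)=\sum_k\phi_k\phi_{k+\omega}M_{k,k+\omega}$. By Cauchy--Schwarz, $|\hat f(\omega)|^2\le a(\omega)b(\omega)$, where
\[
a(\omega)=\sum_k\phi_k\phi_{k+\omega},\qquad b(\omega)=\sum_k\phi_k\phi_{k+\omega}|M_{k,k+\omega}|^2 .
\]
Since $\|M\|\le1$, we have $\sum_\omega b(\omega)\le\sum_{k,l}\frac12(\phi_k^2+\phi_l^2)|M_{kl}|^2\le1$. It suffices to prove $\sum_\omega a(\omega)^p\le e$. The norm bound then follows from H\"older's inequality. Also, at most $e\,\eps^{-2p}$ frequencies have $a(\omega)\ge\eps^2$, and the others contribute at most $\eps^2$ to $\sum_\omega|\hat f(\omega)|^2$.

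Write $(\phi\star\psi)(\omega)=\sum_k\phi_k\psi_{k+\omega}$. We show that all nonnegative $\phi,\psi$ on $\{0,\dots,L\}^n$ satisfy
\begin{equation}\label{e:young}
\|\phi\star\psi\|_p\le(1+1/d)^{n/p}\|\phi\|_2\|\psi\|_2 .
\end{equation}
First let $n=1$, let both vectors have norm one, and put $\vartheta=\pi/(L+2)$. A nonzero shift divides $\{0,\dots,L\}$ into paths with at most $L+1$ vertices. Their adjacency matrices have norm at most $2\cos\vartheta$. So two distinct translates of $\psi$ have inner product at most $\cos\vartheta$, and their sum has norm at most $2\cos(\vartheta/2)$. At most one value of $\phi\star\psi$ can therefore exceed $\cos(\vartheta/2)$, and that value is at most one. Hence
\[
\|\phi\star\psi\|_p^p\le1+2Le^{-p\vartheta^2/8}\le1+1/d .
\]

We now tensorize, as for Young's convolution inequality~\cite{Beckner}. Slice $\phi$ and $\psi$ along the first coordinate into vectors $\phi^{(i)}$ and $\psi^{(i)}$. The slice of $\phi\star\psi$ at $\omega_1$ is $\sum_i\phi^{(i)}\star\psi^{(i+\omega_1)}$. By induction, its $p$-norm is at most
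\[
(1+1/d)^{(n-1)/p}\sum_i\|\phi^{(i)}\|_2\|\psi^{(i+\omega_1)}\|_2 .
\]
The case $n=1$, applied to the vectors of slice norms, gives Eq.~\eqref{e:young}. Finally, take $n=d$ and $\psi=\phi$.
\end{proof}

\begin{theorem}[Sample complexity of parallel models]\label{t:parallel}
Let $d$ be sufficiently large, $\eps\le1/10$ and $L^2\ln(1/\eps)\le\sqrt d$. Then
\[
m_\unif(\Fpar_{d,L},\eps)=d^{\Theta(L^2\log(1/\eps))},
\]
with absolute implied constants. The upper bound $(2Ld)^{O(L^2\log(1/\eps))}$ holds for all $L$.
\end{theorem}

\begin{proof}
For the upper bound, apply Lemma~\ref{l:sparse} with error $\eps/4$, and let $N=\lceil e(4/\eps)^{2p}\rceil$. There are at most $|\Omega|^N$ ways to list the frequencies. For each, the unit ball of complex coefficient vectors has an $\eps/4$-net of size $(12/\eps)^{2N}$. Taking real parts and clipping to $[-1,1]$ gives an $\eps/2$-net $\mathcal N$ for the class, with
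\[
\ln|\mathcal N|\le N\big(d\ln(2L+1)+2\ln(12/\eps)\big).
\]
By Hoeffding's inequality, empirical risk minimization over $\mathcal N$ has expected squared error at most $\eps^2/4+O(\sqrt{\ln|\mathcal N|/m})$. Thus $O(\ln|\mathcal N|/\eps^4)$ examples suffice.

For the lower bound, put $\rho=\cos(\pi/(L+2))$. For each feature, use the sine state~\cite{BDM} with amplitudes $\phi_l\propto\sin((l+1)\pi/(L+2))$ on $|1^l0^{L-l}\rangle$, $0\le l\le L$. The covariant phase measurement returns $\tilde x_j=x_j+\nu_j$, where $\nu_j$ has density $|\sum_l\phi_le^{il\nu}|^2$. In particular, $\E e^{\pm i\nu_j}=\sum_l\phi_l\phi_{l+1}=\rho$. For uniform $x$, the outcome $\tilde x$ is uniform and independent of $\nu$.

Use the characters with $U_j=x_j$ and all sets of size $k=\lfloor\ln(1/(5\eps))/\ln(1/\rho)\rfloor$. Our assumptions give $1\le k\le2\sqrt d$ and $k=\Theta(L^2\log(1/\eps))$. With $f_\sigma(x)=\E[\sgn g_\sigma(\tilde x)\mid x]$, Eq.~\eqref{e:char} gives
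\[
\E_\sigma\langle f_\sigma,g_\sigma\rangle=\rho^k\,\E|g_\sigma|\ge2\eps .
\]
Since $5\eps>\rho^{k+1}\ge2^{-k-1}$, Lemma~\ref{l:lower} yields the lower bound
\[
\frac{\eps^2}{2}\binom dk\ge\frac1{200}\left(\frac{\sqrt d}{8}\right)^k=d^{\Omega(k)}.\qedhere
\]
\end{proof}

\subsection{Comparison of parallel encoding and data re-uploading}

Table~\ref{tab} collects the bounds. In each row, both classes have the same encoding gates and the same spectrum.

\begin{table}[ht]
\centering
\caption{Sample complexity on uniform inputs at error $1/10$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Gates per feature & Parallel & Re-uploading\\
\midrule
$L=1$ & $d^{\Theta(1)}$ & $d^{\Theta(1)}$\\
$L=2$ & $d^{\Theta(1)}$ & at least $\exp(\Omega(d^{1/4}))$\\
$L$ constant & $d^{\Theta(L^2)}$ & at least $\exp(d^{1-O(1/\sqrt L)})$\\
$L=d^\alpha$, $0<\alpha<1/4$ & $\exp(\Theta(d^{2\alpha}\log d))$ & $\exp((\alpha+o(1))\,d\ln d)$\\
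\bottomrule
\end{tabular}
\end{table}

The comparison also shows that re-uploading is needed in Theorem~\ref{t:digit}. A parallel digitizer with $G=8$ would force $\Omega(4^d)$ samples by Eq.~\eqref{e:cells}. By Theorem~\ref{t:parallel}, it needs $L=\Omega(\sqrt{d/\log d})$.

The same distinction governs classical surrogates. Say that a family of models has \emph{classical surrogates} if polynomial-size classical circuits, reading finitely many digits of $x$, approximate its members within $1/4$ in $2$-norm on uniform inputs.

\begin{corollary}[Classical surrogates]
For constant $L$, all parallel models have classical surrogates. If all two-layer models with polynomially many gates have classical surrogates, then discrete logarithms modulo a prime can be computed by polynomial-size classical circuits that may depend on the prime and the generator.
\end{corollary}

\begin{proof}
The first statement follows from Lemma~\ref{l:sparse}. For the second, take $n$ blocks of size $B=n^{10}$, and put $b_a(x)=\sgn s_a$. These are independent uniform bits. By Eq.~\eqref{e:be} and Lemma~\ref{l:two},
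\[
\Pr[\sgn\tilde s_a\ne b_a]\le\Pr[|s_a|\le B^{7/18}]+\Pr[|\tilde s_a-s_a|\ge B^{7/18}]=O(B^{-1/9}).
\]
So two layers recover all of $b(x)$ with probability $1-o(1)$. Let $F:\{\pm1\}^n\to\{\pm1\}$ have polynomial-size quantum circuits. Applying them to the recovered bits gives a model within $o(1)$ of $F\circ b$ in $2$-norm. The sign of a surrogate then equals $F(b(x))$ with probability at least $15/16-o(1)$.

Given $b$, we can sample $x$ conditioned on $b(x)=b$: draw $x$ uniformly and add $\pi$ to all features in each block of the wrong sign. Fixing the best draw gives a polynomial-size classical circuit that computes $F$ on at least $90\%$ of inputs. For an $n$-bit prime $\mathfrak p$ and a generator, let $F$ indicate whether the discrete logarithm lies in the lower half of its range, with $F=1$ outside $\{1,\dots,\mathfrak p-1\}$. Shor's algorithm~\cite{Shor} computes $F$. The classical circuit is correct on at least $80\%$ of the group, and Lemma~\ref{l:bm} completes the proof.
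\end{proof}

\section{Discussion}\label{s:discussion}

Caro et al.\ proposed choosing an encoding by structural risk minimization, with a penalty based on $|\Omega|$. Theorem~\ref{t:main} supports this penalty for re-uploading models. In the range of that theorem, no guarantee that depends only on the encoding and the input distribution can be substantially better. For parallel models on uniform inputs, the same penalty greatly overstates the amount of data required. A sharp theory must therefore account for the arrangement of the encoding gates as well as their spectrum.

Our lower bounds concern the whole class allowed by an encoding. The hard targets consist of a fixed, efficient feature map followed by an arbitrary function of the measurement outcome. Most of these functions have no short description, as must be the case for any superpolynomial lower bound on samples. Architectures with few trainable gates continue to obey the bounds of Ref.~\cite{Caro22}. What our results show is that such restrictions are necessary once the data is re-uploaded: continuity of the data no longer suffices.

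Several questions remain. We do not know whether a constant number of layers can force $2^{\Omega(d)}$ samples on uniform inputs, or whether $1/4$ is the right exponent for two layers. The gate count in Theorem~\ref{t:digit} is a polynomial whose degree grows rapidly as $\gamma\to0$, so the construction is not practical as it stands. It would be interesting to reduce this degree, or to replace $d^\gamma$ by a power of $\log d$. Finally, we have assumed noiseless encoding gates, and collective estimation is sensitive to noise.

\section{Conclusion}\label{s:conclusion}

For data re-uploading with polynomially many layers, the number of accessible frequencies gives the sample complexity up to a factor $1-o(1)$ in the exponent. This holds for every input distribution of density at most $e^{O(d)}$. On uniform inputs, a constant number of layers already requires nearly exponentially many samples, while the same gates applied in parallel give a class that can be learned from polynomially many. The difference arises because re-uploading allows a circuit to digitize continuous data consistently, and it appears with the second upload.

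\appendix
\section{Auxiliary results}\label{s:aux}

\begin{lemma}[Phase estimation~{\cite[Theorem 11]{BHMT}}]\label{l:pe}
Measuring $D^{-1/2}\sum_{l=0}^{D-1}e^{il\varphi}|l\rangle$ in the Fourier basis gives $\varphi$ modulo $2\pi$, within $2\pi/D$, with probability at least $8/\pi^2$.
\end{lemma}

\begin{lemma}[Quantum signal processing~\cite{Haah}]\label{l:qsp}
Let $g$ be an even, complex-valued trigonometric polynomial of degree at most $k$ with $|g|\le1$, and let $\delta>0$. In time $\poly(k,\log(1/\delta))$ one can compute single-qubit unitaries $V_0,\dots,V_{2k}$ such that, for all real $z$,
\[
\big|\langle0|V_{2k}e^{-izZ/2}V_{2k-1}\cdots V_1e^{-izZ/2}V_0|0\rangle-g(z)\big|\le\delta .
\]
\end{lemma}

\begin{lemma}[Massart~\cite{Massart}]\label{l:massart}
Let $\mathcal A$ be a finite set of real vectors of Euclidean norm at most $\varrho$. For independent uniform signs $\sigma_i$, we have $\E\max_{a\in\mathcal A}\sum_i\sigma_ia_i\le\varrho\sqrt{2\ln|\mathcal A|}$.
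\end{lemma}

\begin{lemma}[Blum and Micali~\cite{BM}]\label{l:bm}
Fix $\delta>0$. Let $\mathfrak p$ be a prime with a given generator of $\mathbb Z_{\mathfrak p}^*$. Suppose that an oracle decides, for a fraction at least $1/2+\delta$ of the group, whether the discrete logarithm lies in the lower half of its range. Then a randomized algorithm with this oracle computes all discrete logarithms in time $\poly(\log\mathfrak p)$.
\end{lemma}

\end{document}
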